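# Informative Fritz John Multipliers Can Require Four Nested Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas, Ozdaglar, and Tseng proved that a closed convex program with finite optimal value has an informative Fritz John multiplier, one that gives the proportions in which constraints can be violated to reduce the cost. We determine how far their existence theorems can be made constructive. We study deterministic methods that evaluate the cost and constraints exactly, have unlimited computing power, and must converge on every problem in the given class. The worst-case number of nested limits needed to find an informative multiplier is exactly two if an optimal solution is given, three for a multiplier attached to a finite dual optimal value, and four for one attached to the primal optimal value. The lower bounds use three variables, a linear cost, and two Lipschitz constraints, and they allow an error of 0.7 in a multiplier of unit norm. In particular, no deterministic iteration with finitely many evaluations per step can guarantee that all its cluster points are informative, even on problems without a duality gap.

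## 1. INTRODUCTION

Let $X\subset\Re^n$ be nonempty and convex, and let $f,g_1,\ldots,g_r:X\to\Re$ be convex functions with closed epigraphs. Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X,\quad g(x)\le 0, \tag{P}$$

whose optimal value $f^*$ is assumed finite throughout. Put $q(\mu)=\inf_{x\in X}\{f(x)+\mu'g(x)\}$ and $q^*=\sup_{\mu\ge0}q(\mu)$. Norms are Euclidean, $g^+$ is the componentwise positive part of $g$, and $e_j$ is the $j$th unit vector.

Let $a$ be $f^*$ or, when it is finite, $q^*$. A *multiplier at level $a$* is a unit vector $(\mu_0,\mu)\ge0$ such that

$$\mu_0a\le\mu_0f(x)+\mu'g(x),\qquad\forall\,x\in X. \tag{1.1}$$

The infimum of the right side then equals $\mu_0a$, so this is the Fritz John condition. The multiplier is *informative* if $\mu=0$, or if there are infeasible points $x^k\in X$ with

$$f(x^k)\to a,\qquad g^+(x^k)\to0, \tag{1.2}$$

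$$\frac{a-f(x^k)}{\|g^+(x^k)\|}\to\frac{\|\mu\|}{\mu_0},\qquad \frac{g^+(x^k)}{\|g^+(x^k)\|}\to\frac{\mu}{\|\mu\|}, \tag{1.3}$$

where $\|\mu\|/0=\infty$. For example, minimize $-x$ over $\Re$ subject to $x^2\le0$ and $x^4\le0$. Every nonnegative unit vector $(0,\mu)$ is a multiplier, but only $(0,e_1)$ is informative.

Bertsekas, Ozdaglar, and Tseng [BOT04] proved the following.

- **(B1)** If $x^*$ is optimal, there is an informative multiplier at level $f^*$ whose sequence converges to $x^*$ (Prop. 2.1).
- **(B2)** If $q^*>-\infty$, there is an informative multiplier at level $q^*$ (Prop. 4.2).
- **(B3)** There is always an informative multiplier at level $f^*$ (Prop. 4.1).
- **(B4)** For $\delta>0$, the value $\inf\{f(x)\mid x\in X,\ g_j(x)\le\delta\ \forall j\}$ is at most $q^*$, and it tends to $q^*$ as $\delta\downarrow0$ (Lemma 3.1).

When $\mu_0>0$, the informative multiplier has a simple description: $\mu/\mu_0$ is the dual optimal solution of minimum norm. When $\mu_0=0$, it is obtained only as a cluster point of a penalty construction. The construction for (B3) is the most involved, and it uses the unknown value $f^*$ to choose its parameters. One would like to replace these constructions by a convergent scheme, or at least by one that does not need $f^*$.

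To make the question precise, fix $X$ and a class of problems on $X$. A *procedure* evaluates $f$ and $g$ exactly at finitely many points, one after another, and returns a vector. The next point, the decision to stop, and the output are arbitrary deterministic functions of the earlier answers. An *$\ell$-limit method* is an array of procedures $\Gamma_{k_1,\ldots,k_\ell}$ such that the iterated limit

$$\Gamma(\pi)=\lim_{k_1\to\infty}\cdots\lim_{k_\ell\to\infty}\Gamma_{k_1,\ldots,k_\ell}(\pi)$$

exists for every problem $\pi=(f,g)$ in the class. An ordinary convergent algorithm is a one-limit method.

We find the least number of limits that suffices for all $X$ and $r$:

| Multiplier sought | Least number of limits |
|---|---|
| As in (B1), with $x^*$ given | 2 |
| As in (B2) | 3 |
| As in (B3), for problems with $q^*=f^*$ | 3 |
| As in (B3) | 4 |

The main result is the last lower bound. Two limits give $f^*$, and two more select a cluster point. We show that no method can save any of the four. The value $q^*$ is also a double limit, but in the dual case one limit can be saved.

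The upper bounds concern information only, since procedures need not be computable. All lower bounds use *test problems*. In these, $X=[0,1]\times\Re^2$, the variable is $x=(w,t,y)$, the cost is $w$, and there are two nonnegative Lipschitz convex constraint functions. Every nonnegative unit vector $(0,\mu)$ satisfies (1.1) for a test problem, so the whole difficulty comes from the enhancement (1.2)–(1.3).

Enhanced Fritz John conditions go back to Hestenes [Hes75] and were developed in [BeO02], [YeZ13], and [ASS24]. Examples in which particular paths or algorithms for convex problems fail to converge appear in [JDS20] and [BoP22]. Our Example 2.1 uses the same general idea as [JDS20], namely switching behavior on infinitely many scales.

The counting of limits is a sequential version of the solvability complexity index [Han11], [BCH15]. For comparison, the spectrum of a general bounded operator on $\ell^2$ has index three [BCH15]. Barriers for convex optimization with inexact input are studied in [BHV21]. The use of Baire classes to bound the number of limits follows [Col24], the complexity of selecting a cluster point is analyzed in [BGM12], and hiding a point from an oracle is an idea of [NeY83]. To our knowledge, no lower bounds valid for all methods were known for informative multipliers.

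Section 2 collects the tools and treats (B1). Section 3 treats (B2) and builds the constraint functions used in the two harder examples. Section 4 treats (B3) and draws the consequences for iterative methods.

## 2. PROBLEMS WITH A GIVEN OPTIMAL SOLUTION

We first recall some descriptive set theory. In a separable metrizable space, $\Sigma_1$ denotes the open sets, $\Pi_\ell$ the complements of $\Sigma_\ell$ sets, and $\Sigma_{\ell+1}$ the countable unions of $\Pi_\ell$ sets. Each family is closed under finite unions and intersections, and $\Sigma_\ell\cup\Pi_\ell\subset\Sigma_{\ell+1}\cap\Pi_{\ell+1}$. A map into $\Re^m$ is of *class 0* if it is continuous, and of *class $\ell$* if it is a pointwise limit of maps of class $\ell-1$.

Let $Z=\{1,2\}^{\mathbb N}$, with the product topology. We use three facts from [Kec95].

- **(K1)** A map is of class $\ell$ if and only if preimages of open sets are in $\Sigma_{\ell+1}$ (Theorems 24.3 and 24.10).
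- **(K2)** A map of class 1 on $Z$ has a point of continuity (Theorem 24.14).
- **(K3)** There is a $\Sigma_\ell$ set $W\subset Z\times Z$ such that every $\Sigma_\ell$ subset of $Z$ equals $\{z\mid(u,z)\in W\}$ for some $u\in Z$ (Theorem 22.3).

Fix a dense sequence $\hat x^1,\hat x^2,\ldots$ in the relative interior $\mathrm{ri}(X)$. The functions $f$ and $g_j$ are continuous on $\mathrm{ri}(X)$ and, being closed, along segments in $X$. Hence

$$\text{the points }\big(\hat x^i,f(\hat x^i),g(\hat x^i)\big)\text{ are dense in the graph of }(f,g). \tag{2.1}$$

We identify a problem with its sequence of values at the $\hat x^i$. The product topology makes every class of problems a separable metrizable space.

**Lemma 2.1:** Let $\ell\ge1$.

(a) Every map of class $\ell$ on a class of problems is computed by an $\ell$-limit method.

(b) Let $\Gamma$ be an $\ell$-limit method, and let $\{\pi_z\}_{z\in Z}$ be a family of problems in its class. Suppose that whenever one of its procedures queries a point on $\pi_z$, the answer at that point is the same for all $\pi_{z'}$ with $z'$ near $z$. Then $z\mapsto\Gamma(\pi_z)$ is of class $\ell$.

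**Proof:** (a) Write the map as an iterated limit of continuous maps $\Phi_{k_1,\ldots,k_\ell}$. Query $\hat x^1,\hat x^2,\ldots$ until the values of $\Phi_{k_1,\ldots,k_\ell}$ on the problems consistent with the answers form a set of diameter at most $1/k_\ell$. Then return one of these values. This procedure stops by continuity, and its error vanishes in the innermost limit.

(b) Each procedure makes finitely many queries, so its output is locally constant in $z$. **Q.E.D.**

**Lemma 2.2:** Let $Y$ be separable metrizable.

(a) For $\pi\in Y$, let $J(\pi)$ be a nonempty compact set of unit vectors in $\Re^m$. If $\{\pi\mid J(\pi)\cap Q\ne\emptyset\}\in\Pi_\ell$ for every compact $Q$, then $J$ has a selection of class $\ell$.

(b) If $\nu^1,\nu^2,\ldots$ are maps of class $c$ on $Y$ whose values are unit vectors, then some map of class $c+2$ selects a cluster point of $\{\nu^k(\pi)\}$.

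**Proof:** (a) Starting with $[-1,1]^m$, repeatedly bisect the current cube in every coordinate and keep the first closed subcube that meets $J(\pi)$. The cubes shrink to a point of $J(\pi)$. The set of $\pi$ for which a given cube is kept is a finite intersection of $\Pi_\ell$ and $\Sigma_\ell$ sets, so it is in $\Sigma_{\ell+1}$. The preimage of an open set $O$ is the union of these sets over the cubes contained in $O$. Apply (K1).

(b) The cluster set meets $Q$ exactly when, for every $k$, some $l\ge k$ satisfies $\mathrm{dist}(\nu^l(\pi),Q)<1/k$. By (K1), this is a $\Pi_{c+2}$ condition. **Q.E.D.**

We next describe informativeness using only the points $\hat x^i$. For infeasible $x$ with $f(x)<a$, let $\nu_a(x)$ be the unit vector in the direction

$$\Big(\|g^+(x)\|^2,\ \big(a-f(x)\big)g^+(x)\Big).$$

For $\mu\ne0$, Eq. (1.3) says precisely that $f(x^k)<a$ for large $k$ and $\nu_a(x^k)\to(\mu_0,\mu)$. Given a compact set $Q$, let $C_{k,i}(Q)$ be the set of pairs $(\pi,a)$ such that

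$$\begin{gathered}0<a-f(\hat x^i)<1/k,\qquad 0<\|g^+(\hat x^i)\|<1/k,\qquad \mathrm{dist}\big(\nu_a(\hat x^i),Q\big)<1/k,\\ \nu_a(\hat x^i)'\big(f(\hat x^l)-a,\ g(\hat x^l)\big)>-1/k,\qquad l=1,\ldots,k.\end{gathered} \tag{2.2}$$

This set is open.

**Lemma 2.3:** The set $I(\pi)$ of informative multipliers at level $f^*$ is nonempty and compact. It meets a compact set $Q$ if and only if one of the following holds:

(i) $(1,0)\in Q$, and $f(\hat x^i)\ge f^*$ for all $i$.

(ii) For every $k$, there is an $i$ with $(\pi,f^*)\in C_{k,i}(Q)$.

The same holds for the multipliers in (B1), if $\|\hat x^i-x^*\|<1/k$ is added to (2.2).

**Proof:** Nonemptiness is (B3), or (B1). If $\inf_Xf=f^*$, then $I(\pi)=\{(1,0)\}$ and (ii) fails, so the claim follows from (2.1).

Otherwise (i) fails, and every multiplier has $\mu\ne0$. Suppose that an informative multiplier is at distance less than $1/k$ from $Q$. A late term of its sequence then satisfies the strict inequalities (2.2) in place of $\hat x^i$. By (2.1), so does some $\hat x^i$. Thus (ii) holds whenever $Q$ meets the closure of $I(\pi)$.

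Conversely, suppose that (ii) holds with indices $i(k)$. A cluster point of $\nu_{f^*}(\hat x^{i(k)})$ lies in $Q$. It satisfies (1.1), by (2.1) and the last line of (2.2), and the corresponding subsequence satisfies (1.2)–(1.3). Taking $Q$ to be a single point also shows that $I(\pi)$ is closed. The added condition for (B1) changes none of these steps. **Q.E.D.**

Let $B_j$ be the closed ball of radius $0.7$ about $(0,e_j)\in\Re^3$. The balls $B_1$ and $B_2$ are disjoint. We say that a method *misses* a test problem if $I(\pi)=\{(0,e_j)\}$ for some $j$ and the method's output is outside $B_j$.

**Proposition 2.1: (Two Limits)**

(a) On the problems with a given optimal solution $x^*$, a two-limit method finds a multiplier as in (B1). On the problems with a given value of $f^*$, a two-limit method finds one as in (B3).

(b) Every one-limit method for the test problems with optimal solution $x^*=(1,0,0)$ misses one of them.

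**Proof of (a):** In the first case, add $x^*$ to the points whose values define the topology. In both cases $f^*$ is then continuous in $\pi$, so the condition of Lemma 2.3 is $\Pi_2$. Apply Lemmas 2.2(a) and 2.1(a). **Q.E.D.**

The following example proves part (b).

**Example 2.1**

For $z\in Z$, put $c_{j,N}=N$ if $z_N=j$, and $c_{j,N}=1$ otherwise. With $\eta=1-w$, let $\pi_z$ be the test problem with

$$g_j(x)=\max_{N\ge1}\ c_{j,N}2^{-N^2}(N\eta-1)^+,\qquad j=1,2.$$

The feasible points are those with $\eta=0$. Since $g(x)=o(\eta)$, Eq. (1.1) forces $\mu_0=0$. Only the terms with $N>1/\eta$ are nonzero. So if $z_N=j$ for all large $N$, then $g_{3-j}\le\eta g_j$ for small $\eta$, and $I(\pi_z)=\{(0,e_j)\}$.

At $\eta=0$ the answers do not depend on $z$. At $\eta>0$ the maxima are positive and their terms tend to zero uniformly in $z$, so they depend on finitely many digits of $z$. By Lemma 2.1(b), a one-limit method defines a map of class 1 on $Z$. If it missed no problem, this map would take values in $B_1$ on a dense set and values in $B_2$ on a dense set. That contradicts (K2).

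## 3. MULTIPLIERS AT THE DUAL OPTIMAL VALUE

The sequence in (1.2)–(1.3) approaches its level from below. We will use this to make the informative multiplier report which gap of the Cantor set lies immediately below that level.

A *gap of step $m$* is an interval $[b-3^{-m},b]$, where $b=\sum_{l\in S}2\cdot3^{-l}$ for a finite set $S$ of positive integers with largest element $m$. These are the closures of the intervals removed at step $m$ of the middle-thirds construction. A gap has *type 1* if $m$ is odd and *type 2* if $m$ is even. Distinct gaps of steps at most $m$ are at distance at least $3^{-m}$.

**Lemma 3.1:** There are nonnegative Lipschitz convex functions $G_1(w,\eta)$ and $G_2(w,\eta)$ on $[0,1]\times[0,\infty)$, nondecreasing in $\eta$, such that:

(a) $G_j(w,0)=0$, and $\inf_wG_j(w,\eta)>0$ for $\eta>0$.

(b) $\sup_wG_j(w,\eta)=o(\eta)$ as $\eta\downarrow0$.

(c) On each gap of type $j$, we have $G_{3-j}(w,\eta)/G_j(w,\eta)\to0$ uniformly in $w$ as $\eta\downarrow0$.

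**Proof:** For $N\ge729$, let $A_{j,N}$ be the union of the gaps of type $j$ whose step $m$ satisfies $9^{m+1}\le N$. These sets are nonempty and compact, and

$$(v-\bar v)^2\ge9/N,\qquad\forall\,v\in A_{1,N},\ \bar v\in A_{2,N}. \tag{3.1}$$

Define

$$G_j(w,\eta)=\sum_{N\ge729}2^{-N^2}\max_{v\in A_{j,N}}\Big(N\eta-(2-w^2)-(w-v)^2\Big)^+.$$

The expression $(2-w^2)+(w-v)^2=2-2vw+v^2$ is affine in $w$ and lies in $[1,3]$. This gives convexity, monotonicity, the Lipschitz property, and (a). It also gives $G_j(w,\eta)\le\eta\sum_{N>1/\eta}N2^{-N^2}$, which proves (b).

To prove (c), let $w$ lie in a fixed gap of type $j$, and define the integer $M$ by

$$M\eta\le2-w^2<(M+1)\eta.$$

As $\eta\downarrow0$, we have $M\to\infty$ uniformly in $w$. We may therefore assume that $M\ge729$ and that the gap is contained in $A_{j,N}$ for all $N\ge M$.

All terms with $N\le M$ vanish. For $N=M+1$ and $N=M+2$,

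$$N\eta-(2-w^2)\le2\eta\le4/M\le9/N,$$

so by (3.1) these two terms of $G_{3-j}$ vanish as well. In $G_j$, keep only the term $N=M+2$ and take $v=w$. We obtain

$$G_j(w,\eta)\ge\eta\,2^{-(M+2)^2},\qquad G_{3-j}(w,\eta)\le\eta\sum_{N\ge M+3}N2^{-N^2},$$

and the ratio tends to zero. **Q.E.D.**

Given a Lipschitz convex function $H:[0,1]\times\Re^2\to[0,\infty)$ that has a zero, let $\pi[H]$ be the test problem with constraint functions

$$g_j(x)=G_j\big(w,H(x)\big),\qquad j=1,2.$$

They are convex because $G_j$ is convex and nondecreasing in its second argument.

**Lemma 3.2:** The optimal value of $\pi[H]$ is $f^*=\inf\{w\mid H(x)=0\}$. If this is the right endpoint of a gap of type $j$, then $I(\pi[H])=\{(0,e_j)\}$.

**Proof:** The first claim follows from Lemma 3.1(a). For the second, let $0<\delta<f^*$, take a feasible point of cost at most $f^*+\delta^2$, and reduce its first coordinate by $\delta$. The new point has $H=O(\delta)$, and so $g=o(\delta)$ by Lemma 3.1(b). Its cost is at most $f^*-\delta+\delta^2$. Thus (1.1) forces $\mu_0=0$.

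An informative multiplier exists by (B3), and any such multiplier has $\mu\ne0$. Along its sequence, the costs tend to $f^*$ from below, so they eventually lie in the gap. Also $H(x^k)>0$ and $H(x^k)\to0$, by Lemma 3.1(a) and monotonicity. Lemma 3.1(c) and Eq. (1.3) give $\mu=e_j$. **Q.E.D.**

We now construct optimal values for which the type of this gap is hard to determine. The case $c=1$ of the next lemma is used in this section, and the case $c=2$ in Section 4.

**Lemma 3.3:** Let $c\in\{1,2\}$. There are $\Pi_c$ sets $E_m\subset Z$, $m\ge2$, such that the function

$$\phi(z)=\sum_{m\ge2}2\cdot3^{-m}\,\mathbf 1_{E_m}(z) \tag{3.2}$$

takes values in $(0,1/3]$ and has the following property. For every map $\Gamma$ of class $c+1$ on $Z$ and all disjoint closed sets $R_1,R_2$, there are $z\in Z$ and $j\in\{1,2\}$ such that $\phi(z)$ is the right endpoint of a gap of type $j$ and $\Gamma(z)\notin R_j$.

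**Proof:** We first note that every $\Sigma_{c+1}$ subset of $Z$ is a countable *disjoint* union of $\Pi_c$ sets. This holds for $c=0$ if $\Pi_0$ denotes the clopen sets. For the induction step, a union of $\Pi_c$ sets $D_l$ is the disjoint union of the sets $D_l\setminus\bigcup_{l'<l}D_{l'}$. Each of these is the intersection of a $\Pi_c$ set with a $\Sigma_c$ set, and the latter splits into disjoint $\Pi_{c-1}$ sets.

Take $W$ from (K3) with $\ell=c+2$. Let $z^1,z^2\in Z$ be the sequences of odd-numbered and even-numbered digits of $z$, and put

$$W_j=\{z\mid(z^j,z)\in W\},\qquad j=1,2.$$

These sets are in $\Sigma_{c+2}$. Choose $\Pi_{c+1}$ sets $P_1,P_2,\ldots$ with

$$W_1=\bigcup_{i\text{ odd}}P_i,\qquad W_2=\bigcup_{i\text{ even}}P_i.$$

Partition $Z\setminus P_i$ into $\Pi_c$ sets $Q_{i,1},Q_{i,2},\ldots$, some of which may be empty.

List the finite strings $\lambda=(l_1,\ldots,l_d)$ of positive integers, including the empty string, so that each string comes after its proper prefixes. If $\lambda$ is the $k$th string, let $m(\lambda)$ be whichever of $2k$ and $2k+1$ has the parity of $d+1$. Define

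$$E_{m(\lambda)}=Q_{1,l_1}\cap\cdots\cap Q_{d,l_d},$$

where the empty intersection is $Z$. Put $E_m=\emptyset$ for unused indices. Then $0<\phi\le1/3$.

Suppose that $z\in W_1\cup W_2$, and let $i$ be the least index with $z\in P_i$. For each $d<i$ there is exactly one $l_d$ with $z\in Q_{d,l_d}$, and $z$ lies in no $Q_{i,l}$. So $z\in E_{m(\lambda)}$ exactly when $\lambda$ is a prefix of $(l_1,\ldots,l_{i-1})$. The sum (3.2) is therefore finite, and its largest index has the parity of $i$. We have shown that

$$z\in W_1\cup W_2\ \Longrightarrow\ \text{for some }j,\ z\in W_j\text{ and }\phi(z)\text{ is the right endpoint of a gap of type }j. \tag{3.3}$$

We finish with the classical diagonal argument. Given $\Gamma,R_1,R_2$, the sets $S_j=\{z\mid\Gamma(z)\notin R_j\}$ cover $Z$ and are in $\Sigma_{c+2}$ by (K1). Choose $u^j$ with $S_j=\{z\mid(u^j,z)\in W\}$, and take the point $z$ with $z^1=u^1$ and $z^2=u^2$. This point lies in $W_j$ if and only if it lies in $S_j$. Hence it lies in $W_1\cup W_2$, and (3.3) gives the required $j$. **Q.E.D.**

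**Proposition 3.1: (Three Limits)**

(a) On the problems with $q^*>-\infty$, a three-limit method finds an informative multiplier at level $q^*$.

(b) Every two-limit method for the test problems with $q^*=f^*$ misses one of them.

**Proof of (a):** We use the penalty argument of [BOT04], without truncating $X$. Let $\mu^k$ be the unique maximizer over $\mu\ge0$ of

$$\psi(\mu)=q(\mu)-\frac{\|\mu\|^2}{2k}.$$

We first show that $\mu^k$ is of class 1 in $\pi$. Define $\psi_N$ in the same way, with $q(\mu)$ replaced by $\min_{i\le N}\{f(\hat x^i)+\mu'g(\hat x^i)\}$. Its maximizer $\mu^{k,N}$ is continuous in $\pi$, and $\psi_N\downarrow\psi$ by (2.1). For $N\ge M$,

$$\psi_M(\mu^{k,N})\ge\psi_N(\mu^{k,N})\ge\psi(\mu^k).$$

Taking $M=1$ shows that $\{\mu^{k,N}\}$ is bounded in $N$. Letting $N\to\infty$ and then $M\to\infty$ shows that every cluster point maximizes $\psi$. Thus $\mu^{k,N}\to\mu^k$.

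By Lemmas 2.2(b) and 2.1(a), it remains to show that every cluster point $(\mu_0,\mu)$ of $(1,\mu^k)/\|(1,\mu^k)\|$ is informative at level $q^*$. Comparing $\mu^k$ with any fixed nonnegative vector shows that the maximum of $\psi$ tends to $q^*$ as $k\to\infty$. Therefore

$$q(\mu^k)\to q^*,\qquad\|\mu^k\|^2/k\to0. \tag{3.4}$$

Normalizing $q(\mu^k)\le f(x)+\mu^{k\prime}g(x)$ and passing to the limit gives (1.1).

Assume $\mu\ne0$, and work along the corresponding subsequence. Put $u^k=\mu^k/k$. The optimality condition for $\mu^k$ says that it also maximizes $q(\xi)-\xi'u^k$ over $\xi\ge0$. Let $a_k=q(\mu^k)-\mu^{k\prime}u^k$ be this maximum. By (B4), applied to the constraints $g(x)\le u^k$, there are $y^l\in X$ with

$$f(y^l)\le a_k+1/l,\qquad g_j(y^l)\le u_j^k+1/l\quad\forall j.$$

Since $f(y^l)+\mu^{k\prime}g(y^l)\ge a_k+\mu^{k\prime}u^k$, we get $f(y^l)\to a_k$, and $g_j(y^l)\to u^k_j$ whenever $\mu^k_j>0$. Hence $g^+(y^l)\to u^k$.

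Choose $x^k$ among the $y^l$ so that $|f(x^k)-a_k|$ and $\|g^+(x^k)-u^k\|$ are at most $\|u^k\|/k$. By (3.4), this sequence satisfies (1.2) and the second relation in (1.3). Also, for large $k$,

$$\frac{q^*-f(x^k)}{\|g^+(x^k)\|}\ge\frac{\|\mu^k\|-1/k}{1+1/k}\to\frac{\|\mu\|}{\mu_0}.$$

If $\mu_0>0$, Eq. (1.1) bounds the left side above by $\|\mu\|/\mu_0$. The first relation in (1.3) follows in either case. **Q.E.D.**

The following example proves part (b).

**Example 3.1**

Take $\phi$ from Lemma 3.3 with $c=1$. The sets $E_m$ are closed, so $\phi$ is upper semicontinuous. For $s\ge0$, put

$$v_s(z)=2^{-s}+\sup\{\phi(z')\mid z'\text{ and }z\text{ share their first }s\text{ digits}\}.$$

Then $v_s\downarrow\phi$ and $v_s-v_{s+1}\ge2^{-s-1}$.

Let $F_z(t)=v_0(z)-t$ for $t\le0$. For $t\ge0$, let $F_z$ descend from $v_s(z)$ to $v_{s+1}(z)$ with slope $-2^{-s}$, successively for $s=0,1,\ldots$. Each piece has length at least $1/2$. Thus $F_z$ is Lipschitz and convex on $\Re$, it decreases to $\phi(z)$, and its restriction to $t\le s/2$ depends only on the first $s$ digits of $z$. Define

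$$H_z(w,t,y)=\big(F_z(t)-w\big)^+,\qquad\pi_z=\pi[H_z].$$

We have $f^*=\phi(z)$. Moreover, $w\ge\phi(z)-H_z(x)$ on $X$, and $g(x^k)\to0$ implies $H_z(x^k)\to0$. So (B4) gives $q^*=f^*$.

By Lemma 2.1(b), a two-limit method defines a map of class 2 on $Z$. Lemma 3.3 with $R_j=B_j$, followed by Lemma 3.2, gives a problem that the method misses.

In this example, the data on any bounded set depend on finitely many digits of $z$. The lower bound therefore persists if a query returns the entire problem on a bounded set. In particular, exact solution of bounded subproblems does not reduce the number of limits to two.

## 4. MULTIPLIERS AT THE PRIMAL OPTIMAL VALUE

Without a duality gap, (B2) and (B3) concern the same multipliers, and Prop. 3.1 shows that exactly three limits are needed. We now show that allowing a gap costs one more. The upper bound rests on the following lemma.

**Lemma 4.1:** The preimage of an open set under $\pi\mapsto(\pi,f^*(\pi))$ is in $\Sigma_3$.

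**Proof:** Let $\mathcal F(R,b)$ be the set of problems that have a feasible point of norm at most $R$ and cost at most $b$. We claim that it is closed.

Let problems in $\mathcal F(R,b)$ converge to $(f,g)$. Passing to a subsequence, assume that the corresponding points $y^l$ converge to some $\bar y$. Convex functions that converge on a dense subset of $\mathrm{ri}(X)$ converge uniformly on its compact subsets [Roc70, Theorem 10.8]. Apply this to the points $(1-\theta)y^l+\theta\hat x^1$, where $0<\theta<1$. Their limit $y_\theta$ satisfies

$$f(y_\theta)\le(1-\theta)b+\theta f(\hat x^1),\qquad g(y_\theta)\le\theta g(\hat x^1).$$

As $\theta\downarrow0$, closedness of the epigraphs gives $\bar y\in X$, $f(\bar y)\le b$, and $g(\bar y)\le0$. This proves the claim.

The set $\{f^*<a\}$ is the union of the sets $\mathcal F(R,b)$ over integers $R$ and rationals $b<a$, so it is in $\Sigma_2$. The set $\{f^*>a\}$ is the union of the sets $\{f^*\ge b\}$ over rationals $b>a$, so it is in $\Sigma_3$. Every open set of pairs $(\pi,a)$ is a countable union of products of open sets and open intervals, and the result follows. **Q.E.D.**

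**Proposition 4.1: (Four Limits)**

(a) On the class of all problems (P) on $X$, a four-limit method finds an informative multiplier at level $f^*$.

(b) Every three-limit method for the test problems misses one of them.

**Proof of (a):** By Lemma 4.1, condition (i) of Lemma 2.3 is $\Pi_3$ and condition (ii) is $\Pi_4$. Apply Lemmas 2.2(a) and 2.1(a). **Q.E.D.**

The following example proves part (b). Its variable $t$ makes $f^*$ a double limit, and its variable $y$ hides the feasible set from the method.

**Example 4.1**

Take $\phi$ from Lemma 3.3 with $c=2$. Write $E_m=\bigcap_{k\ge1}O_{m,k}$, with $O_{m,k}$ open and decreasing in $k$. Define $\phi_k$ by (3.2), with $O_{m,k}$ in place of $E_m$. Then $0\le\phi_k\le1/3$, each $\phi_k$ is lower semicontinuous, and $\phi_k\downarrow\phi$. Put

$$\phi_{k,s}(z)=\inf\{\phi_k(z')\mid z'\text{ and }z\text{ share their first }s\text{ digits}\},$$

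so that $\phi_{k,s}\uparrow\phi_k$ as $s\to\infty$.

For $\xi\in[0,1)$, let $J_s(\xi)$ be the closed interval of length $2^{-s}$ with left endpoint $2^{-s}\lfloor2^s\xi\rfloor$. These intervals decrease to $\{\xi\}$. Define

$$H_{z,\xi}(w,t,y)=\sup_{s\ge1}\ 2^{-s}\max\Big\{\mathrm{dist}\big(y,J_s(\xi)\big),\ \max_{k\le s}\Big(\phi_{k,s}(z)-\frac tk-w\Big)\Big\}. \tag{4.1}$$

This function is nonnegative, Lipschitz, and convex.

*The optimal value.* The zeros of $H_{z,\xi}$ are the points of $X$ with

$$y=\xi,\qquad w\ge\phi_k(z)-t/k\quad\forall\,k.$$

Letting $k\to\infty$ shows that $w\ge\phi(z)$ at every zero. Conversely, $(\phi_K(z),K,\xi)$ is a zero for every $K$: for $k\le K$ we have $\phi_k(z)-K/k\le0$, and for $k>K$ we have $\phi_k(z)\le\phi_K(z)$. Hence $\pi[H_{z,\xi}]$ has optimal value $\phi(z)$, for every $\xi$.

*The answer to a query.* Fix $x=(w,t,y)$ with $y\ne\xi$. The supremum in (4.1) is positive, while its $s$th term is at most $2^{-s}(2+|t|+|y|)$ for all $z$ and $\xi$. So for some $S$, the supremum equals the maximum of the first $S$ terms, and it is unchanged when $z$ is replaced by any $z'$ with the same first $S$ digits. This has two consequences:

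1. The answer at $x$ is locally constant in $z$.
2. As $(z,\xi)$ ranges over all pairs with $\xi\ne y$, only countably many answers occur at $x$, since there are finitely many possibilities for the first $S$ terms.

Call the answers in the second statement *ordinary*.

*The choice of $\xi$.* Consider any countable collection of procedures. Each has a fixed first query, and each later query is determined by the earlier answers. Hence only countably many points can be queried after a finite, possibly empty, string of ordinary answers. Choose $\xi\in[0,1)$ different from the third coordinate of all these points, and put $\pi_z=\pi[H_{z,\xi}]$.

By induction on the number of queries, every procedure in the collection, run on any $\pi_z$, queries only these points and receives only ordinary answers. All the answers that it receives are therefore locally constant in $z$.

*Conclusion.* Apply this choice to the procedures of a three-limit method. By Lemma 2.1(b), the method defines a map of class 3 on $Z$. Lemma 3.3 with $R_j=B_j$, followed by Lemma 3.2, gives a problem that the method misses.

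Convergence theorems in optimization often assert only that every cluster point has the desired property. The examples exclude this weaker guarantee as well.

**Proposition 4.2: (Cluster Points)** Consider sequences $\{\nu^k(\pi)\}$ of unit vectors.

(a) If each $\nu^k$ is computed by a procedure, then on some test problem with $q^*=f^*$ the sequence has a cluster point outside $I(\pi)$.

(b) If each $\nu^k$ is computed by a one-limit method, then on some test problem the sequence has a cluster point outside $I(\pi)$.

**Proof:** For (a), use Example 3.1. Each $\nu^k(\pi_z)$ is continuous in $z$, so Lemma 2.2(b) selects a cluster point by a map of class 2. By Lemmas 3.3 and 3.2, this point is not informative for some $z$.

For (b), use Example 4.1, choosing $\xi$ for the procedures of all the methods together. Each $\nu^k(\pi_z)$ is of class 1, so the selection is of class 3. The same two lemmas apply. **Q.E.D.**

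Part (b) separates (B3) from (B2). The penalty multipliers $\mu^k$ of Section 3 are computed by one-limit methods, and after normalization all their cluster points are informative at level $q^*$. No sequence computed by one-limit methods does the same at level $f^*$. On the other hand, Prop. 2.1(a) shows that two limits suffice once $f^*$ is supplied. This explains why the proof of (B3) uses that value.

We close with two observations. First, checking a proposed multiplier is as hard as finding one. By Lemmas 2.3 and 4.1, the set $\{\pi\mid(0,e_1)\in I(\pi)\}$ is in $\Pi_4$, so four limits compute its indicator function. Three do not, by Example 4.1 with $R_1=\{1\}$ and $R_2=\{0\}$.

Second, the lower bounds use the requirement that a method converge on its whole class, including problems with several informative multipliers. On a class where $I(\pi)$ is always a single point, preimages of closed sets under $I$ are in $\Pi_4$, so three limits suffice by (K1) and Lemma 2.1(a). This covers $r=1$, where the informative multiplier is the normalized one of minimum norm if some multiplier has $\mu_0>0$, and is $(0,1)$ otherwise. Two constraints are therefore the fewest for which four limits are needed.
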